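# Social Optima with Heterogeneous Valuations: How Many Strategies Are Needed?

Claude

*Autonomous unpublished manuscript*

**Abstract.** In a nonatomic congestion game with heterogeneous valuations, a social optimum is described by a flow value and a Kantorovich potential for each strategy it uses. A network can have exponentially many strategies, so we ask how many of them an exact social optimum must use. We determine the worst-case number for every real-analytic utility and every graded strategy structure, a class that contains all two-terminal acyclic networks. The number is the rank of the structure if the utility is additively separable. It is the parametric complexity of the structure if the utility is nonseparable and convex in latency. Otherwise, it is the total number of strategies. Over single-commodity networks with $m$ edges, the three cases give $\Theta(m)$, $m^{\Theta(\log m)}$, and $2^{\Theta(m)}$ paths. We also study $n$ Pigou networks in series with independent uniform lengths, a bounded valuation density, and a utility whose inequality aversion is bounded away from zero and infinity. With high probability, every social optimum has asymptotically maximum entropy given its loads. For standard Pigou networks it uses $2^{n-o(n)}$ of the $2^n$ paths, while the Nash equilibrium uses one.

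## I. Introduction

### A. A New Question about Social Optima

Su, Mehr, and Sastry [1] study congestion games in which an agent with valuation $x$ for her outcome and latency $y$ on her strategy receives utility $U(x,y)$. They give finite-dimensional descriptions of equilibria and optima. An equilibrium requires one threshold per *outcome*, whereas an optimum requires one dual potential per *strategy*.

In a network, this difference can be exponential. It would be harmless if some optimum always used few strategies. With finitely many types of agents, Carathéodory's theorem gives such a guarantee. With a continuum of types, the planner may gain from offering many different latencies and sorting agents among them. We ask how many strategies this sorting can require, and which property of $U$ decides the answer.

### B. Theoretical Contributions

Our first result (Theorem 1) answers the question for each graded structure. A structure is *graded* if its elements have positive weights under which all strategies weigh the same. For real-analytic $U$, the worst-case number of strategies takes one of three values.

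| Utility | Worst case on a graded structure | Worst case over single-commodity networks with $m$ edges |
|---|---|---|
| Additively separable | Rank | $\Theta(m)$ |
| Nonseparable, convex in latency | Parametric complexity | $m^{\Theta(\log m)}$ |
| Nonseparable, not convex in latency | All strategies | $2^{\Theta(m)}$ |

The lower bounds need only affine latencies and no capacities.

Our second result (Theorem 2) shows that exponential support also occurs without tuning. We fix an inequality-averse utility $g(x-y)$, with $-g''/g'$ between two positive constants, and a bounded valuation density. We then draw the lengths of $n$ Pigou networks in series independently and uniformly. With high probability, the entropy of every optimal path flow is within $O(n^{4/5})$ of the largest value compatible with its loads, which is of order $n$.

Both results concern exact optima. Section VII shows that approximate optima can be much sparser.

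### C. An Application to Route Catalogs

An operator of an air mobility system, the application proposed in [1], may publish a catalog of routes and assign each vehicle to one of them. Our question asks how long the catalog must be if no welfare is to be lost. Selfish route choices cannot reveal the answer. All utilities $g(x-y)$ with $g$ strictly increasing have the same Nash equilibria, yet they realize all three rows of the table.

The contributions can be summarized in three points.

1. We determine the worst-case support of social optima for all graded structures and real-analytic utilities.
2. For these utilities, we deduce the three possible growth rates on directed networks. A Nash equilibrium, when one exists, can always be chosen with linear support.
3. On random series of Pigou networks, under the assumptions above, we find the entropy of the optimal flow to first order.

Section II discusses earlier work, Section III gives the model, and Section IV gives examples. Section V proves the classification and Section VI treats random instances. Section VII contains two extensions, and Section VIII concludes.

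*Notation:* We write $[n]=\{1,\dots,n\}$. For $\alpha\in\mathbb R^E$ and $P\subseteq E$, let $\alpha(P)=\sum_{e\in P}\alpha_e$. The indicator vector of a set $B$ is $\mathbf 1_B$. The Lebesgue measure of $\Gamma\subseteq\mathbb R$ is $|\Gamma|$. Subscripts on $U$ denote partial derivatives, and logarithms are natural.

## II. Related Work

### A. Sparse Path Flows

Several routing problems have objectives or constraints that depend on the path decomposition and still admit solutions with polynomially many paths. Correa et al. [2] show this for flows that minimize the maximum latency, and Basu et al. [3] for flows with fairness constraints. Nikolova and Stier-Moses [4] show it for equilibria and social optima with mean-risk costs. These models have finitely many types. The closest work with a continuum of valuations is [1], which reduces the potentials to one per outcome for $U=x-y$ but does not study support size. Corollary 1 shows that polynomial support fails in that model for every nonseparable real-analytic utility.

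### B. Parametric Shortest Paths

In bicriteria traffic assignment, users minimize different linear combinations of time and money, so they use parametric shortest paths. See Dial [5] and the recent treatment by Aguirre et al. [6]. On acyclic graphs with $n$ vertices, the worst-case number of such paths is $n^{\Theta(\log n)}$ [7]–[9]. Nikolova et al. [10] use this bound to maximize quasi-convex functions of two additive path weights.

We take the quasi-polynomial estimates from [7]–[9], and the linearization step in Proposition 3 follows the idea of [10]. Our contribution is to show that parametric complexity is the exact answer for a welfare problem with congestion and nonlinear utility, and to identify the utilities for which it is the answer.

### C. Entropy and Random Subset Sums

Entropy maximization is a common rule for choosing among path flows with the same loads [11]. In Theorem 2, it is a consequence of welfare maximization, although the objective has no entropy term.

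The proof approximates valuations by random subset sums. Lueker [12] proved that such sums approximate all targets in an interval with exponentially small error, and Natale et al. [13] treat subsets of a fixed size. We need the sharp exponent together with a prescribed marginal for every coordinate. Our tools include a Fourier second-moment estimate in the style of Borgs et al. [14], a squaring argument that goes back to Erdős and Rényi [15], and the Shannon lower bound of rate-distortion theory [16]. We prove the versions that we use.

## III. Model

### A. Congestion Games with Heterogeneous Valuations

We use the model of [1], with one utility function shared by all groups.

*1) Structures:* A *structure* $\mathcal G$ consists of a finite set $E$ of elements, groups $i\in[k]$ with finite outcome sets $D_i$, and pairwise disjoint nonempty families $\mathcal P_{i,j}\subseteq 2^E$ for $j\in D_i$. The members of $\mathcal P_{i,j}$ are the strategies by which group $i$ obtains outcome $j$. We call each $\mathcal P_{i,j}$ a *class*. Let $J$ be the number of classes and $\mathcal P$ their union.

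*2) Instances:* An *instance* on $\mathcal G$ specifies the following data.

- Each element has a continuous nondecreasing latency $\ell_e:\mathbb R_+\to\mathbb R_+$ and a capacity $c_e\in(0,\infty]$. Every group must have a strategy whose elements all have infinite capacity.
- Each group has a finite, absolutely continuous measure $\mu_i$ on valuation vectors in $[0,\bar V]^{D_i}$. We write $\mu$ for the disjoint union of these measures.
- The utility $U:\mathbb R_+^2\to\mathbb R$ is continuous, strictly increasing in the valuation $x$, and strictly decreasing in the latency $y$.

We call $U$ *separable* if $U(x,y)=U_1(x)+U_2(y)$.

*3) Profiles and Flows:* A *profile* $a$ measurably assigns to each agent a strategy of her group. It induces the flow $f_P=\mu(a^{-1}(P))$, the loads $f_e=\sum_{P\ni e}f_P$, and the latencies $\ell_P(f)=\sum_{e\in P}\ell_e(f_e)$. It *uses* $P$ if $f_P>0$. An agent with valuation vector $v$ on $P\in\mathcal P_{i,j}$ receives $U(v_j,\ell_P(f))$, or $-\infty$ if an element of $P$ is over capacity.

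### B. Nash Equilibria and Social Optima

A *Nash equilibrium* is a profile in which almost every agent plays a best response. A *social optimum* maximizes welfare, the integral of the agents' utilities. We use two known facts.

**(F1)** A social optimum exists [1, Corollary 1]. For each flow that has the correct group masses and respects the capacities, the maximum welfare over profiles inducing it is attained [1, Theorem 2].

**(F2)** Let $\kappa_P\ge0$ be finitely many measurable functions that sum to one on a nonatomic finite measure space. Given finitely many integrable functions $h$, there is a measurable partition $(A_P)$ with $\int_{A_P}h=\int\kappa_Ph$ for all $P$ and $h$ [17]. Hence every randomized assignment of agents to strategies can be replaced by a profile with the same flow and welfare.

### C. Invariants of a Structure

**Definition 1.** The *rank* $\operatorname{rk}(\mathcal G)$ is the rank of the linear map that sends $f\in\mathbb R^{\mathcal P}$ to its loads and its class masses $\sum_{P\in\mathcal P_{i,j}}f_P$.

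In particular, $\operatorname{rk}(\mathcal G)\le|E|+J$.

**Definition 2.** Let $\alpha,t\in\mathbb R^E$. A strategy $P$ is *exposed by $(\alpha,t)$ at $\theta\in\mathbb R$* if it is the unique minimizer of $\theta\alpha(Q)+t(Q)$ over the strategies $Q$ in its class. The *parametric complexity* $\operatorname{par}(\mathcal G)$ is the largest number of strategies that one pair $(\alpha,t)$ exposes as $\theta$ ranges over $\mathbb R$.

**Definition 3.** The structure is *graded* if some $w\in(0,\infty)^E$ satisfies $w(P)=1$ for all $P\in\mathcal P$.

### D. Problem Formulation

For an instance, consider the smallest number of strategies used by a social optimum. Let $N_U(\mathcal G)$ be the maximum of this number over all instances on $\mathcal G$ with utility $U$. Our goal is to determine $N_U(\mathcal G)$.

## IV. Applications

### A. Routing Games

In a routing game, a class consists of the simple paths from a group's source to one of its destinations. Consider an acyclic network with one source and one destination, in which every edge lies on a path between them. Give the vertices heights that increase along edges, with the source at $0$ and the destination at $1$. The height differences show that the structure is graded. The same construction allows many sources and destinations, provided that no edge enters a source or leaves a destination.

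Structures whose strategies all have the same positive size, such as spanning trees or perfect matchings, are also graded.

### B. Market Sharing and Discounting

The regularized market-sharing utility $(x+\varepsilon_0)/(y+\varepsilon_1)$ of [1] is nonseparable and convex in $y$. So is the discounted utility $(1+x)e^{-y}$. Both belong to the middle row of the table.

### C. Inequality Aversion

Let $U(x,y)=g(x-y)$, where $g\in C^2(\mathbb R)$ is strictly increasing. Then $U_{yy}=-U_{xy}=g''$. The three rows correspond to affine $g$, convex nonaffine $g$, and nonconvex $g$. A strictly concave $g$ describes a planner who dislikes inequality in the net values $x-y$.

**Example 1.** Route a unit mass with valuations uniform on $[0,1]$ through $n$ stages in series. Stage $i$ has two parallel links with latencies $2d_i$ and $2d_iu$, where $u$ is the load of the link and $d_i>0$. There are $2^n$ paths.

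The Nash equilibrium uses one path, since the congestible link is strictly faster whenever its load is below one. For $U=x-y$, any flow that splits every stage evenly is optimal, so two paths suffice. If $U$ is convex in latency, Proposition 3 shows that $n+1$ paths suffice, because each stage changes its preferred link at most once as $\theta$ grows.

Now let $U=-e^{-\lambda(x-y)}$ for any fixed $\lambda>0$, and draw the $d_i$ independently and uniformly from $[1,2]$. By Theorem 2, with high probability every social optimum uses $2^{n-O(n^{4/5})}$ paths.

## V. Supports of Nash Equilibria and Social Optima

### A. Nash Equilibria

We first record the standard sparsity argument, which applies to equilibria for every utility.

**Proposition 1.** If an instance has a Nash equilibrium, it has one that uses at most $\operatorname{rk}(\mathcal G)$ strategies.

*Proof.* By Carathéodory's theorem for cones, the equilibrium loads and class masses are produced by a flow on at most $\operatorname{rk}(\mathcal G)$ of the used strategies. Redistribute the agents within each class according to this flow. No latency changes, and all used strategies of a class have the same latency. Thus almost every agent still plays a best response. ∎

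### B. Upper Bounds for Social Optima

In this subsection, fix a social optimum $a^*$ with welfare $W^*$ and loads $z$, and put $\alpha^*_e=\ell_e(z_e)$. For an agent $\omega$, let $\mathcal P(\omega)$ be the class containing $a^*(\omega)$, and let $x(\omega)$ be her valuation for its outcome.

*1) Separable Utilities:* Here the assignment of agents within a class does not matter.

**Proposition 2.** If $U$ is separable, then $N_U(\mathcal G)\le\operatorname{rk}(\mathcal G)$.

*Proof.* Maximize $\sum_Pf_PU_2(\alpha^*(P))$ over the polytope of flows with the loads and class masses of $a^*$. An optimal vertex has at most $\operatorname{rk}(\mathcal G)$ positive coordinates. Realize it by a profile that keeps every agent in her class. The integral of $U_1$ is unchanged, and the integral of $U_2$ does not decrease. ∎

*2) Convex Utilities:* We price the loads and then linearize each agent's utility. A perturbation removes ties, and a quadratic term ensures that the prices exist.

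**Proposition 3.** Suppose that $U(x,\cdot)$ is convex for every $x$. Then there are $\alpha,t\in\mathbb R_+^E$ and a social optimum such that each used strategy is exposed by $(\alpha,t)$ at some $\theta>0$. In particular, $N_U(\mathcal G)\le\operatorname{par}(\mathcal G)$.

*Proof.* Fix $\delta\in(0,1)$. Choose $\alpha\in\mathbb R_+^E$ within distance $\delta$ of $\alpha^*$ so that the numbers $\alpha(P)$ are distinct. For $\beta\in(0,\delta)$, define
$$h_x(y)=U(x,y+\delta)-\beta xy,\qquad y\ge-\delta .$$

We choose $\beta$ so that, for all $P\ne Q$, every level set of $x\mapsto h_x(\alpha(P))-h_x(\alpha(Q))$ is Lebesgue-null. To see that this is possible, fix $P\ne Q$ and consider the sets
$$\{x\in[0,\bar V]: U(x,\alpha(P)+\delta)-U(x,\alpha(Q)+\delta)=\beta(\alpha(P)-\alpha(Q))x+\gamma\}.$$
For distinct pairs $(\beta,\gamma)$, these sets share at most one point. Hence only countably many have positive measure, and only countably many $\beta$ are excluded.

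For a profile $a$ with $a(\omega)\in\mathcal P(\omega)$, let $W_\delta(a)=\int h_{x(\omega)}(\alpha(a(\omega)))\,d\mu$. Define
$$\Psi(t)=\int\max_{P\in\mathcal P(\omega)}\bigl[h_{x(\omega)}(\alpha(P))-t(P)\bigr]d\mu+t\cdot z+\frac\delta2\|t\|_2^2 .$$
By the choice of $\beta$ and absolute continuity, the maximizer $a^t(\omega)$ is almost everywhere unique for every $t$. Dominated convergence gives $\nabla\Psi(t)=z-z^t+\delta t$, where $z^t$ is the load vector of $a^t$. Substituting $a^*(\omega)$ for the maximizer gives
$$\Psi(t)\ge W_\delta(a^*)+\frac\delta2\|t\|_2^2. \tag{1}$$

Thus $\Psi$ has a minimizer $t$ on $\mathbb R_+^E$. Since $\Psi(t)\le\Psi(0)$, the quantity $\delta\|t\|_2^2$ is bounded uniformly in $\delta$. Therefore $\delta t\to0$ as $\delta\to0$. The optimality conditions are
$$z^t\le z+\delta t,\qquad t\cdot(z-z^t+\delta t)=0. \tag{2}$$
They imply $\Psi(t)=W_\delta(a^t)-\frac\delta2\|t\|_2^2$. Together with (1), this gives $W_\delta(a^t)\ge W_\delta(a^*)$.

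Let $P$ be used by $a^t$. It is the unique maximizer for some agent, say with valuation $x$. The function $h_x$ is convex and strictly decreasing, so it has a subgradient $-\theta<0$ at $\alpha(P)$. For every other $Q$ in the class,
$$h_x(\alpha(P))-t(P)>h_x(\alpha(Q))-t(Q)\ge h_x(\alpha(P))-\theta\bigl(\alpha(Q)-\alpha(P)\bigr)-t(Q).$$
Hence $(\alpha,t)$ exposes $P$ at $\theta$.

Finally, let $\delta\to0$ along a sequence on which the flows of the profiles $a^t$ converge to a flow $f$. For small $\delta$, every strategy with $f_P>0$ is used by $a^t$ and is therefore exposed. By (2), $f_e\le z_e$. So $f$ respects the capacities, and $\ell_P(f)\le\alpha^*(P)$.

Reassigning a vanishing mass of agents turns $a^t$ into a profile inducing $f$. By monotonicity and uniform continuity of $U$ on compact sets, its welfare is at least $W_\delta(a^t)-o(1)\ge W^*-o(1)$. By (F1), some profile inducing $f$ is a social optimum. ∎

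### C. Lower Bounds for Social Optima

Welfare need not be concave in the flow, so first-order conditions cannot certify a lower bound. We instead concentrate valuations and latencies near one point. The first-order term of $U$ then determines the loads, and the second-order term determines their decomposition into strategies.

Let $U$ be $C^2$ on $(0,\infty)^2$. Fix a point $(x_0,y_0)$ of this set with $U_y(x_0,y_0)<0$, and write $A=U_{xy}(x_0,y_0)$ and $B=U_{yy}(x_0,y_0)$. Also fix $R>0$ and $\alpha\in\mathbb R^E$.

A *plan* is a family of measurable functions $\kappa_P:[-R,R]\to[0,1]$ that sum to one over each class. Its flow is $f_P=\int\kappa_P$, and its *score* is
$$\Phi(\kappa)=\sum_P\int_{-R}^R\kappa_P(\xi)\Bigl[A\xi\,\alpha(P)+\frac B2\alpha(P)^2\Bigr]d\xi. \tag{3}$$

**Lemma 1.** Let $\mathcal G$ be graded, and let $z$ be the load vector of a plan. Suppose that every plan of maximum score among those with loads $z$ uses at least $N$ strategies. Then there is an instance on $\mathcal G$ with utility $U$, no capacities, and positive, strictly increasing affine latencies, in which every social optimum uses at least $N$ strategies.

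*Proof.* Let $w$ be as in Definition 3, and choose $M$ with $Mw_e>\alpha_e$ for all $e$. Put $s_e=(Mw_e-\alpha_e)/z_e$ if $z_e>0$, and $s_e=1$ otherwise. Define
$$L_e(u)=Mw_e+s_e(u-2z_e),\qquad L_P(f)=\sum_{e\in P}L_e(f_e).$$
Then $L_e(z_e)=\alpha_e$ whenever $z_e>0$. Since $\sum_ew_ef_e$ equals the total mass, flows of a given total mass satisfy
$$\sum_Pf_PL_P(f)=\text{constant}+\sum_es_e(f_e-z_e)^2. \tag{4}$$

For small $\varepsilon>0$, set $\ell_e=y_0w_e+\varepsilon L_e$. These latencies are positive, and $\ell_P(f)=y_0+\varepsilon L_P(f)$. Take $\bar V=2x_0$. For each $j\in D_i$, let $\mu_i$ place mass $2R$ uniformly on the box
$$v_j=x_0+\varepsilon\xi\ \text{ with }|\xi|\le R,\qquad v_{j'}\in[0,x_0/2]\ \text{ for }j'\ne j.$$

For small $\varepsilon$, a social optimum gives outcome $j$ to almost every agent in box $j$. Otherwise, move all misassigned agents, of mass $\zeta>0$, to the outcomes of their boxes. Each gains at least $U(x_0,y_0)-U(x_0/2,y_0)-o(1)$. Every latency changes by $O(\varepsilon\zeta)$, so the other agents lose $O(\varepsilon\zeta)$ in total. This contradicts optimality.

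A social optimum therefore defines a plan, by conditioning on the box and on $\xi$. Conversely, by (F2), the flow and welfare of every plan are those of some profile. Taylor's formula and (4) express this welfare as
$$K_\varepsilon-\varepsilon|U_y(x_0,y_0)|\sum_es_e(f_e-z_e)^2+\varepsilon^2\widetilde\Phi(\kappa)+o(\varepsilon^2), \tag{5}$$
uniformly over plans. Here $K_\varepsilon$ does not depend on the plan, and $\widetilde\Phi$ is (3) with $L_P(f)$ in place of $\alpha(P)$.

The functional $\widetilde\Phi$ is a polynomial in the integrals $\int\kappa_P$ and $\int\xi\kappa_P$. It is thus bounded and weakly continuous on the set of plans, which is weakly compact in $L^2$. It equals $\Phi$ on plans with loads $z$, since these use no element with $z_e=0$.

Suppose that, along a sequence $\varepsilon\to0$, some social optimum uses fewer than $N$ strategies. Pass to a subsequence on which the corresponding plans converge weakly to a plan $\kappa$. Compare them in (5) with any plan $\kappa'$ having loads $z$. This shows that their loads converge to $z$ and that $\widetilde\Phi(\kappa)\ge\Phi(\kappa')$. Hence $\kappa$ has maximum score among plans with loads $z$, and it uses at least $N$ strategies. Since the flows converge, so do all late terms of the sequence. This is a contradiction. ∎

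### D. Exact Characterization

We can now determine $N_U(\mathcal G)$.

**Theorem 1.** Let $\mathcal G$ be graded, and let the utility $U$ be $C^2$ on $(0,\infty)^2$.

1. If $U_{xy}\equiv0$, then $N_U(\mathcal G)=\operatorname{rk}(\mathcal G)$.
2. If $U_{xy}\not\equiv0$ and $U_{yy}\ge0$ everywhere, then $N_U(\mathcal G)=\operatorname{par}(\mathcal G)$.
3. If $U_{xy}\ne0$ and $U_{yy}<0$ at a common point, then $N_U(\mathcal G)=|\mathcal P|$.

Each value is attained with affine latencies and no capacities. If $U$ is real-analytic on $(0,\infty)^2$, or if $U(x,y)=g(x-y)$ with $g\in C^2(\mathbb R)$, then exactly one of the three cases applies.

*Proof.* By continuity, $U$ is separable on $\mathbb R_+^2$ in case 1 and convex in $y$ on $\mathbb R_+^2$ in case 2. The upper bounds thus follow from Propositions 2 and 3, and the upper bound in case 3 is trivial. We obtain the lower bounds from Lemma 1.

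In case 1, strict monotonicity gives a point with $U_y<0$. Take $\alpha=0$ and $R=1$. The flows of plans form a product of simplices, and their load vectors form a polytope of dimension $\operatorname{rk}(\mathcal G)-J$. The flows of plans supported on a given set of $q$ strategies have dimension at most $q-J$. The finitely many sets with $q<\operatorname{rk}(\mathcal G)$ therefore cannot produce all load vectors. Apply Lemma 1 to a load vector that they miss.

In cases 2 and 3, choose $(x_0,y_0)$ with $A\ne0$, and also with $B<0$ in case 3. Then $U_y(x_0,y_0)<0$. Indeed, $U_y\le0$ everywhere, so a zero of $U_y$ would be a maximum and would force $A=0$.

For $\alpha,t\in\mathbb R^E$, define
$$\psi_P(\xi)=A\xi\,\alpha(P)+\frac B2\alpha(P)^2-t(P).$$
Let $\mathcal P^*$ consist of the strategies $P$ that uniquely maximize $\psi_Q(\xi_P)$ over $Q$ in their class, for some $\xi_P\in\mathbb R$. Choose $R>\max_{P\in\mathcal P^*}|\xi_P|$. Let $z$ be the load vector of a plan that selects a maximizer in each class at every $\xi$. Every plan with loads $z$ satisfies
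$$\Phi(\kappa)=t\cdot z+\sum_P\int_{-R}^R\kappa_P(\xi)\psi_P(\xi)\,d\xi.$$
A plan of maximum score must therefore select maximizers almost everywhere. Each $P\in\mathcal P^*$ is the unique maximizer on an interval around $\xi_P$, so the plan uses it. Lemma 1 gives $N_U(\mathcal G)\ge|\mathcal P^*|$.

In case 2, let $(\alpha^0,t^0)$ expose $\operatorname{par}(\mathcal G)$ strategies, with $P$ exposed at $\theta_P$. Set $(\alpha,t)=\lambda(\alpha^0,t^0)$ with $\lambda>0$, and $\xi_P=-\theta_P/A$. Then
$$\psi_Q(\xi_P)/\lambda=-\bigl[\theta_P\alpha^0(Q)+t^0(Q)\bigr]+O(\lambda).$$
For small $\lambda$, the finitely many strict inequalities persist. Hence every exposed strategy lies in $\mathcal P^*$.

In case 3, take $t=0$ and any $\alpha$ with distinct sums $\alpha(P)$. At $\xi_P=-B\alpha(P)/A$,
$$\psi_Q(\xi_P)-\psi_P(\xi_P)=\frac B2\bigl(\alpha(Q)-\alpha(P)\bigr)^2<0\qquad\text{for }Q\ne P.$$
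Hence $\mathcal P^*=\mathcal P$.

It remains to prove the last statement. The cases are mutually exclusive. If $U$ is analytic and $U_{xy}\not\equiv0$, then $\{U_{xy}\ne0\}$ is dense. It thus meets the open set $\{U_{yy}<0\}$ unless that set is empty. For $U=g(x-y)$, the claim follows from $U_{xy}=-U_{yy}$. ∎

For networks, we use the following known bounds, both stated in [9, Section 1]. In an acyclic graph with $n$ vertices and edge weights affine in $\theta$, the distance between two vertices has at most $n^{O(\log n)}$ linear pieces. Some such graphs, even planar ones, have $n^{\Omega(\log n)}$ pieces.

**Corollary 1.** Fix $U$ in case 1, 2, or 3 of Theorem 1. Consider all single-commodity routing structures on directed networks with at most $m$ edges, allowing cycles and any number of destinations. The maximum of $N_U(\mathcal G)$ is, respectively,
$$\Theta(m),\qquad m^{\Theta(\log m)},\qquad 2^{\Theta(m)}.$$

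*Proof.* There are at most $m+1$ reachable destinations. Proposition 2 gives the first upper bound, and $|\mathcal P|\le2^m$ gives the third.

In case 2, apply Proposition 3. Each used path to a given destination contributes its own linear piece to the distance under the weights $\theta\alpha+t$, for $\theta>0$. These weights are nonnegative, so the distance is also the minimum over walks with at most $m$ edges. Such walks are represented by a layered acyclic graph with $O(m^2)$ vertices. Hence each destination needs at most $m^{O(\log m)}$ paths.

For the lower bounds in cases 1 and 3, apply Theorem 1 to $m$ parallel links and to $\lfloor m/2\rfloor$ pairs of links in series. In case 2, take the graphs of [9] and delete the edges that lie on no source-destination path. Choose one value of $\theta$ inside each piece. After a small generic perturbation of $t$, the shortest path at each chosen value is unique and has the slope of that piece. These paths are distinct, so $\operatorname{par}(\mathcal G)=m^{\Omega(\log m)}$. ∎

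## VI. Random Instances under Inequality Aversion

Lemma 1 tunes the latencies and the population together. We now fix the population and draw the latencies at random. Notation in this section is local, and $i$ indexes stages.

### A. Maximum-Entropy Characterization

A unit mass of agents travels through $n$ stages in series to a single destination. Valuations have a density bounded by $\bar\phi$ on $[0,\bar V]$. The utility is $g(x-y)$, where
$$g\in C^2(\mathbb R),\qquad g'>0,\qquad 0<\gamma_1\le-g''/g'\le\gamma_2. \tag{6}$$

Fix $p_0\in(0,1/2]$ and arbitrary $p_1,\dots,p_n\in[p_0,1-p_0]$. Let $d_1,\dots,d_n$ be independent and uniform on $[1,2]$. Stage $i$ has two uncapacitated links. One has constant latency $2d_i$, and the other has latency $d_iu/(1-p_i)$ at load $u$. As (9) below shows, total latency is minimized when the constant links carry the loads $p_i$.

The entropy of a flow is $H(f)=-\sum_Pf_P\log f_P$. Its maximum over flows with these loads is
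$$H^*=-\sum_{i=1}^n\bigl[p_i\log p_i+(1-p_i)\log(1-p_i)\bigr].$$
Throughout, $n$ is large, and implicit constants depend only on $p_0,\bar V,\bar\phi,\gamma_1,\gamma_2$.

**Theorem 2.** In this model, with probability $1-O(n^{-2/15}\log n)$, every social optimum has load $p_i\pm e^{-\Omega(n)}$ on the constant link of each stage $i$, and its flow satisfies
$$H^*-O(n^{4/5})\le H(f)\le H^*+o(1).$$
In particular, it uses at least $\exp(H^*-O(n^{4/5}))$ paths.

The planner would like all agents to have the same net value $x-y$. We show that this is achievable up to an error of about $e^{-H^*}$, with almost no change in the loads. Every optimum must be about as accurate, and this accuracy requires entropy about $H^*$.

### B. Matching Latencies to Valuations

Encode a path by $Z\in\{0,1\}^n$, where $Z_i=1$ denotes the constant link. For $I\subseteq[n]$, let
$$S_I(Z)=\sum_{i\in I}d_i(Z_i-p_i),\qquad S=S_{[n]}.$$
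Set $b=\lceil n^{4/5}\rceil$ and $\eta=e^{-H^*+4b}$. Then $2^{-n}\le\eta\le e^{-\Omega(n)}$.

Let $\nu_I$ be the product distribution on $\{0,1\}^I$ with means $p_i$, and let $T_I=\{Z:\nu_I(Z)\le e^{-b}\eta\}$. Let $k_\eta$ be the uniform density on $[-\eta,\eta]$. For $i\in I$, define
$$\rho_I(s)=\sum_{Z\in T_I}\nu_I(Z)\,k_\eta(s-S_I(Z)),\qquad \rho_{I,i}(s)=\sum_{Z\in T_I}\frac{Z_i}{p_i}\nu_I(Z)\,k_\eta(s-S_I(Z)).$$
Finally, put $\sigma_I^2=\sum_{i\in I}d_i^2p_i(1-p_i)$ and $\bar\rho_I=(2\pi\sigma_I^2)^{-1/2}$. The next lemma says that all these functions are nearly constant near the origin.

**Lemma 2.** Fix $I$ with $|I|\ge n-3b$. With probability $1-e^{-\Omega(n^{3/5})}$, every function $\rho$ among $\rho_I$ and $\rho_{I,i}$, $i\in I$, satisfies
$$\int_{|s|\le n^{1/8}}\bigl|\rho(s)/\bar\rho_I-1\bigr|^2ds=O(n^{-1/2}).$$

*Proof.* See the Appendix. ∎

We use this estimate to reach every target with nearly correct marginals. Let $R=\bar V+2$.

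**Lemma 3.** Fix $I$ with $|I|\ge n-2b$. With probability $1-O(n^{-1/3}\log n)$, there is a measurable family of distributions on $\{0,1\}^I$, indexed by $s\in[-R,R]$, with the following properties.

1. The distribution for $s$ is supported on $\{Z:|S_I(Z)-s|\le2\eta\}$.
2. Its means $m_i(s)$ satisfy $\int_{-R}^R|m_i(s)-p_i|\,ds=O(n^{-1/4})$ for all $i\in I$.

*Proof.* We first show that every target can be reached. Let $q=\lceil\log_2n\rceil$, and fix sets $I_0\subset\dots\subset I_q=I$ that grow by one index at a time. Define
$$\Gamma_l=\{s:|s|\le n^{1/8}-2l,\ |s-S_{I_l}(Z)|>\eta\text{ for all }Z\in\{0,1\}^{I_l}\}.$$
Since $\rho_{I_0}$ vanishes on $\Gamma_0$, we have $|\Gamma_0|=O(n^{-1/2})$ on the event of Lemma 2 for $I_0$.

Let $I_{l+1}=I_l\cup\{i\}$. If $s\in\Gamma_{l+1}$, then $s+d_ip_i$ and $s+d_ip_i-d_i$ both lie in $\Gamma_l$. The variable $d_i$ is independent of $\Gamma_l$ and has density at most one. Hence
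$$\mathbb E\bigl[\,|\Gamma_{l+1}|\bigm|(d_j)_{j\in I_l}\bigr]\le\int_{\mathbb R}|\Gamma_l\cap(\Gamma_l+u)|\,du=|\Gamma_l|^2.$$
By Markov's inequality, with probability at least $1-qn^{-1/3}$,
$$n^{1/3}|\Gamma_{l+1}|\le\bigl(n^{1/3}|\Gamma_l|\bigr)^2\qquad\text{for all }l<q.$$
Since $n^{1/3}|\Gamma_0|\le1/2$, it follows that $|\Gamma_q|<2^{-n}\le\eta$. For $|s|\le R$, the interval $[s,s+\eta]$ lies in the window defining $\Gamma_q$ and cannot be contained in $\Gamma_q$. Thus some $Z$ satisfies $|S_I(Z)-s|\le2\eta$.

If $\rho_I(s)=0$, choose the lexicographically first such $Z$. Otherwise, choose $Z\in T_I$ with probability $\nu_I(Z)k_\eta(s-S_I(Z))/\rho_I(s)$. Property 1 holds. In both cases $m_i\rho_I=p_i\rho_{I,i}$, and therefore
$$m_i-p_i=m_i(1-\rho_I/\bar\rho_I)+p_i(\rho_{I,i}/\bar\rho_I-1).$$
Property 2 follows from Lemma 2 for $I$ and the Cauchy–Schwarz inequality. ∎

A load error of order $n^{-1/4}$ would cost too much welfare. We remove it by setting aside a few stages. Let $\bar x$ be the mean valuation, and let $X=x-\bar x$ for a random agent.

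**Lemma 4.** With probability $1-O(n^{-2/15}\log n)$ over $d$, there is a coupling of $X$ with a random path $Z$ such that
$$|S(Z)-X|\le2\eta\ \text{ almost surely},\qquad\|\mathbb EZ-p\|_\infty\le3\eta/n.$$

*Proof.* Partition $[n]$ into $K=\lceil n/b\rceil$ blocks $B_1,\dots,B_K$ of size at most $b$, with $|B_1|=b$. Put $A_l=B_1\cup B_l$. Since $K=O(n^{1/5})$, Lemma 3 holds for all the sets $[n]\setminus A_l$ with the stated probability. Fix $d$ in this event.

Let $\mathcal M$ be the convex set of vectors $\mathbb EZ-p$ arising from couplings with $|S(Z)-X|\le2\eta$. Let
$$\mathcal B=\{u\in\mathbb R^n:d\cdot u=0,\ \|u\|_\infty\le p_0/(3K)\}.$$
We claim that every $u\in\mathcal B$ is within $O(n^{-1/4})$ of $\mathcal M$ in the maximum norm. Define
$$u^l=u|_{B_l}-\frac{d\cdot u|_{B_l}}{d\cdot\mathbf 1_{B_1}}\,\mathbf 1_{B_1},$$
where $u|_{B_l}$ agrees with $u$ on $B_l$ and is zero elsewhere. The vector $u^l$ is supported on $A_l$, and
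$$d\cdot u^l=0,\qquad\|Ku^l\|_\infty\le3K\|u\|_\infty\le p_0,\qquad\sum_lu^l=u.$$

The restriction of $p+Ku^l$ to $A_l$ thus lies in the polytope $\{y\in[0,1]^{A_l}:S_{A_l}(y)=0\}$. Each vertex of this polytope has at most one fractional coordinate. Write the point as a mixture of vertices and round that coordinate without bias. This produces a random vector in $\{0,1\}^{A_l}$ with means $p_i+Ku^l_i$ and with $|S_{A_l}|\le2$.

Choose $l$ uniformly, and draw $Z$ on $A_l$ in this way, independently of $X$. Draw the other coordinates by Lemma 3 with target $s=X-S_{A_l}(Z)$. Then $|S(Z)-X|\le2\eta$. Given $l$, the target lies in $[-R,R]$ and has density at most $\bar\phi$. Each coordinate outside $A_l$ therefore has mean $p_i+O(n^{-1/4})$. Averaging over $l$ gives $\|\mathbb EZ-p-u\|_\infty=O(n^{-1/4})$, which proves the claim.

Let $\Pi$ be the projection onto $\{u:d\cdot u=0\}$ along the all-ones vector. Every $\Delta\in\mathcal M$ has $|d\cdot\Delta|=|\mathbb ES(Z)|\le2\eta$, because $\mathbb EX=0$. Consequently,
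$$\|\Pi\Delta-\Delta\|_\infty\le2\eta/n. \tag{7}$$
The radius of $\mathcal B$ has order $n^{-1/5}$, so the claim and (7) give $\mathcal B\subseteq\Pi\mathcal M+\frac12\mathcal B$.

It follows that $0$ lies in the closure of $\Pi\mathcal M$. Otherwise, some linear functional would be negative on $\Pi\mathcal M$. Its maximum $M\ge0$ on $\mathcal B$ would then satisfy $M<M/2$, which is impossible. Choose $\Delta\in\mathcal M$ with $\|\Pi\Delta\|_\infty\le\eta/n$ and apply (7). ∎

### C. From Accuracy to Entropy

*Proof of Theorem 2.* Fix $d$ in the event of Lemma 4. Consider a possibly randomized assignment whose constant links carry the loads $p_i+\Delta_i$. Put $C=\sum_id_i(1+p_i)$. The latency of path $Z$ and the mean latency are
$$\ell_Z=C+S(Z)-\sum_i\frac{(1-Z_i)d_i\Delta_i}{1-p_i}, \tag{8}$$
$$\mathbb E\ell_Z=C+\sum_i\frac{d_i\Delta_i^2}{1-p_i}. \tag{9}$$

Let $w_0=\bar x-C$ and $Y=x-\ell_Z-w_0$. Define
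$$\psi(y)=y-\frac{g(w_0+y)-g(w_0)}{g'(w_0)}.$$
By (9), the welfare equals $g(w_0)-g'(w_0)\mathcal L$, where
$$\mathcal L=\sum_i\frac{d_i\Delta_i^2}{1-p_i}+\mathbb E\psi(Y).$$

The function $\psi$ is convex, with $\psi(0)=\psi'(0)=0$. By (6), $\gamma_1e^{-\gamma_2}\le\psi''\le\gamma_2e^{\gamma_2}$ on $[-1,1]$. Hence $\psi(y)=\Theta(y^2)$ for $|y|\le1$, and $\psi(y)=\Omega(|y|)$ for $|y|>1$.

For the coupling of Lemma 4, equation (8) gives $|Y|=O(\eta)$, so $\mathcal L=O(\eta^2)$. By (F2), every social optimum $a$ also has $\mathcal L=O(\eta^2)$. It therefore satisfies $\|\Delta\|_2=O(\eta)$ and
$$\mathbb E|Y|\le\bigl(\mathbb E[Y^2;|Y|\le1]\bigr)^{1/2}+\mathbb E[|Y|;|Y|>1]=O(\eta).$$
The bound on $\Delta$ proves the statement about loads. Subadditivity of entropy then gives $H(f)\le H^*+O(n\eta)$.

On the set of agents assigned to a path $P$, we have $Y=x-x_P$ for a constant $x_P$. Thus
$$\mathbb E\bigl[f_{a(x)}e^{-|Y|/\eta}\bigr]\le\sum_Pf_P\,\bar\phi\int_{\mathbb R}e^{-|x-x_P|/\eta}dx=2\bar\phi\eta.$$
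Jensen's inequality gives $-H(f)-\mathbb E|Y|/\eta\le\log(2\bar\phi\eta)$. Hence
$$H(f)\ge\log(1/\eta)-O(1)=H^*-O(n^{4/5}).$$
Finally, a flow of unit mass uses at least $e^{H(f)}$ paths. ∎

## VII. Extensions

### A. General Structures and Utilities

Propositions 2 and 3 require neither gradedness nor differentiability. We do not determine $N_U(\mathcal G)$ exactly on structures that are not graded.

Theorem 1 also omits the $C^2$ utilities for which the sets $\{U_{xy}\ne0\}$ and $\{U_{yy}<0\}$ are nonempty and disjoint. The lower-bound argument in case 2 used only $U_{xy}\not\equiv0$. For these utilities it therefore still gives $\operatorname{par}(\mathcal G)\le N_U(\mathcal G)\le|\mathcal P|$ on graded structures. In particular, a $C^2$ utility admits a polynomial support bound on all single-commodity networks if and only if it is separable.

### B. Approximate Optima

Far fewer strategies suffice when a welfare loss is allowed.

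**Proposition 4.** Consider an instance with total mass $r$ in which $U$ is $L$-Lipschitz in $x$ over the range of valuations and latencies. For every integer $K\ge1$, some profile uses at most $|E|+KJ$ strategies and has welfare within $2Lr\bar V/K$ of the optimum.

*Proof.* Fix the loads of a social optimum and the class of each agent. Divide $[0,\bar V]$ into $K$ equal intervals, and round each agent's valuation for her outcome to the left endpoint of its interval. This changes the welfare of any assignment by at most $Lr\bar V/K$.

The rounded problem is a linear program in the masses assigned to pairs of an interval and a strategy. It has at most $|E|+KJ$ equality constraints, so an optimal vertex has at most that many positive coordinates. A profile realizing this vertex has the required welfare. ∎

## VIII. Conclusion

For real-analytic utilities on graded structures, separability and convexity in latency determine exactly how many strategies a social optimum can require. When both fail, the optimum may partition the population among all strategies, so every strategy-level potential of [1] corresponds to a cell of positive mass. Under inequality aversion, exponential support is also typical on random series of Pigou networks.

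Two questions remain open. One is the exact value of $N_U(\mathcal G)$ on an individual network with cycles. The other is whether the maximum-entropy conclusion of Theorem 2 extends to general acyclic networks with randomly perturbed latencies.

## Appendix: Proof of Lemma 2

Let $\nu$ be either $\nu_I$ or $\nu_I$ conditioned on $Z_i=1$. Let $\rho$ be the corresponding function $\rho_I$ or $\rho_{I,i}$, and write $T=T_I$. Neither $\nu$ nor $T$ depends on $d$.

Under $\nu_I$, the variable $-\log\nu_I(Z)$ is a sum of bounded independent terms with mean at least $H^*-3b\log2$. Outside $T$, it is smaller than $H^*-3b$. Hoeffding's inequality and $\nu\le\nu_I/p_0$ give
$$\nu(T^c)\le e^{-\Omega(n^{3/5})},\qquad\max_{Z\in T}\nu(Z)\le e^{-b}\eta/p_0. \tag{10}$$

For fixed $d$, the variable $S_I$ under $\nu$ is a constant $s_0\in[0,2]$ plus at least $n/2$ independent centered terms $d_j(Z_j-p_j)$. Its variance is $\sigma^2=\sigma_I^2-O(1)=\Theta(n)$. Define
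$$F(\theta)=\sum_Z\nu(Z)e^{\mathrm i\theta S_I(Z)},\qquad F_T(\theta)=\sum_{Z\in T}\nu(Z)e^{\mathrm i\theta S_I(Z)},\qquad G(\theta)=e^{\mathrm is_0\theta-\sigma^2\theta^2/2}.$$
The Fourier transform of $\rho$ is $F_T\hat k$, where $\hat k(\theta)=\sin(\eta\theta)/(\eta\theta)$. We compare it with $G$ in $L^2$.

For $|\theta|\le n$, we have $|F_T\hat k-F|\le\nu(T^c)+(\eta n)^2$. On this range we may thus replace $F_T\hat k$ by $F$, at an $L^2$ cost of $e^{-\Omega(n^{3/5})}$. Also, $\int_{|\theta|\ge1}|G|^2\le e^{-\Omega(n)}$. Each centered term contributes to $F$ a factor of squared modulus
$$1-2p_j(1-p_j)(1-\cos\theta d_j). \tag{11}$$

*Low frequencies.* For $|\theta|\le1$, each factor differs by $O(|\theta|^3)$ from the Gaussian factor with the same variance. Both have modulus at most $e^{-\Omega(\theta^2)}$, by (11). Telescoping the products gives $|F-G|\le O(n|\theta|^3)e^{-\Omega(n\theta^2)}$. Hence, for every $d$,
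$$\int_{|\theta|\le1}|F-G|^2d\theta=O(n^{-3/2}).$$

*Middle frequencies.* The uniform distribution of $d_j$ satisfies
$$\bigl|\mathbb E_de^{\mathrm i\theta d_j}\bigr|=\Bigl|\frac{\sin(\theta/2)}{\theta/2}\Bigr|. \tag{12}$$
For $|\theta|\ge1$, this is at most $2\sin(1/2)<1$. By (11) and independence,
$$\mathbb E_d\int_{1\le|\theta|\le n}|F|^2d\theta\le e^{-\Omega(n)}.$$

*High frequencies.* For $|\theta|\ge n$, the quantity (12) is at most $2/n$. Expanding the square and using (10), we obtain
$$\mathbb E_d|F_T(\theta)|^2\le\sum_{Z,Z'\in T}\nu(Z)\nu(Z')\Bigl(\frac2n\Bigr)^{\|Z-Z'\|_1}\le\frac{e^{-b}\eta}{p_0}\Bigl(1+\frac2n\Bigr)^n=O(e^{-b}\eta).$$
Since $\int\hat k^2=\pi/\eta$, it follows that $\mathbb E_d\int_{|\theta|\ge n}|F_T\hat k|^2d\theta=O(e^{-b})$.

Apply Markov's inequality to the last two ranges, and then Plancherel's identity. With probability $1-e^{-\Omega(n^{3/5})}$,
$$\int_{\mathbb R}|\rho-\varphi|^2ds=O(n^{-3/2}),$$
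where $\varphi$ is the normal density with mean $s_0$ and variance $\sigma^2$. For $|s|\le n^{1/8}$, we have $\varphi(s)/\bar\rho_I=1+O(n^{-3/4})$. Since $\bar\rho_I^{-2}=O(n)$, the stated estimate follows for $\rho$. A union bound over the at most $n+1$ choices of $\rho$ completes the proof. ∎
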